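# How Much More Difficult Is Long Horizon Reinforcement Learning? A Triple Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

When the total reward of an episode lies in $[0,1]$, tabular reinforcement learning with $S$ states, $A$ actions and horizon $H$ matches the contextual bandit rate up to logarithmic factors and lower-order terms. We determine the exact order of the remaining factor. A polynomial-time algorithm finds an $\varepsilon$-optimal policy with probability $1-\delta$ from

$$O\left(\frac{SA}{\varepsilon^2}\Big(\log\log\log\min\{S,H\}+\log\frac1\delta\Big)\right)+\widetilde O\left(\frac{S^2A}{\varepsilon}\right)$$

episodes, and the triple logarithm is necessary. The minimax regret over $K$ episodes is $\Theta\big(\sqrt{SAK\log\log\log\min\{S,H\}}\big)$ for large $K$, which answers a question left open by Chen (2026).

The upper bound rests on two ideas: (i) a net for the optimal value functions whose size is polynomial in $\log\log\min\{S,H\}$, and (ii) an exploration rule that pairs a count-based bonus with a count-based penalty.

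## 1 Introduction

A contextual bandit is a Markov decision process (MDP) that ends after one step. With a longer horizon, each action also affects the states that the learner will face later. Jiang and Agarwal (2018) asked how many more episodes this costs when the total reward is normalized to $[0,1]$. Wang, Du, Yang and Kakade (2020) showed that the cost is at most polylogarithmic in $H$, with a bound of order $S^5A^4\log^3H/\varepsilon^3$ up to other logarithms.

Later work brought the leading term down to $SA\log^2(SA/\varepsilon\delta)/\varepsilon^2$ (Zhou et al., 2026). In the other direction, Chen (2026) constructed MDPs whose regret exceeds the contextual bandit rate by a factor of order $\sqrt{\log\log\log S}$. These results leave the following question.

> *By exactly what factor is long horizon reinforcement learning harder than a contextual bandit problem?*

At high accuracy, the answer is

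$$\kappa:=1+\log\log\log\big(16+\min\{S,H\}\big).$$

**Theorem 1.1 (Informal version of Theorems 4.1 and 4.2).** *Let rewards be nonnegative, with sum at most $1$ in each episode. For constant failure probability and small $\varepsilon$, $\Theta(SA\kappa/\varepsilon^2)$ episodes are necessary and sufficient to find an $\varepsilon$-optimal policy. For large $K$, the minimax regret is $\Theta(\sqrt{SAK\kappa})$.*

The leading term contains no factor of $\log S$, $\log A$, $\log H$ or $\log(1/\varepsilon)$, and it stops growing with $H$ once $H\ge S$. The lower-order term does contain logarithms of $H$. Section 6 returns to this point.

## 2 Preliminaries

An MDP has $S$ states, $A$ actions and horizon $H$. Each state-action pair $z=(s,a)$ has an unknown transition law $P_z$ and an unknown reward distribution with mean $r(z)$. Neither depends on the time step. As in Wang et al. (2020), we assume throughout that $r_h\ge0$ and $\sum_{h=1}^Hr_h\le1$ almost surely under every policy.

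Policies are deterministic and may depend on the state and the step. We write $V^\pi$ for the expected total reward of $\pi$, and $V^*$ for that of an optimal policy $\pi^*$. A policy is $\varepsilon$-optimal if $V^*-V^\pi\le\varepsilon$. The regret of $\pi_1,\dots,\pi_K$ is $\sum_k(V^*-V^{\pi_k})$.

We index values by the *remaining* time:

$$V_0=0,\qquad V_{\tau+1}(s)=\max_a\{r(s,a)+P_{s,a}V_\tau\}\quad\text{for all }\tau\ge0 .$$

Following Wang et al., call $(s,\tau)$ *admissible* if some policy is in $s$ with positive probability when $\tau$ steps remain. For $z=(s,a)$, call $(z,\tau)$ admissible if $(s,\tau+1)$ is. We set the rewards to zero at states where no action can ever be taken. All rewards then lie in $[0,1]$, and $V_\tau\le V_{\tau+1}$. Also $V_\tau(s)\le1$ for admissible $(s,\tau)$, since a policy can reach this point and then act optimally.

For admissible $(z,\tau)$, define the gap and the variance

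$$\Delta(z,\tau)=V_{\tau+1}(s)-r(z)-P_zV_\tau,\qquad \sigma^2(z,\tau)=r(z)+\operatorname{Var}_{P_z}(V_\tau).$$

We put $Z=SA$, and $\lesssim$ hides absolute constants. We often use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.

## 3 Related Work

After Wang et al. (2020), Zhang, Ji and Du (2021) obtained sample complexity $(SA/\varepsilon^2+S^2A/\varepsilon)\operatorname{polylog}(SAH/\varepsilon\delta)$ with an efficient algorithm. Li, Wang and Yang (2021) removed $H$ entirely, at a cost exponential in $S$. Zhang, Ji and Du (2022) made this cost polynomial, and Li and Yang (2023) reduced the leading term to $\widetilde O(S^2A/\varepsilon^2)$.

The closest upper bound is due to Zhou, Zhang, Fazel and Du (2026), whose regret is

$$O\big(\sqrt{SAK}\log(SAK/\delta)+S^8A^3\log^2(SAK/\delta)\big).$$

They use the monotonicity of $V_\tau$ to build a net of polynomial size, and they control its error with a potential function. They also compare optimal values at nearby horizons. We use all three ideas. However, a union bound over a net of polynomial size already costs a full logarithm, so we need a different net and a different potential.

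The closest lower bound is due to Chen (2026), who proves regret $\Omega(\sqrt{SAK\log\log\log S})$ for large $K$ along a sequence of pairs $(S,H)$. Our lower bound adapts that construction to sample complexity and to all large $S$ and $H$. Its statistical mechanism also appears in the grouped bandits of Chen, He and Zhang (2023).

For bandits, the logarithm of the number of arms can be removed by median elimination (Even-Dar et al., 2002), by MOSS (Audibert and Bubeck, 2009), or by greedy sampling after uniform exploration (Li, Fan and Hong, 2023). Zamir et al. (2026) obtain regret $O(\sqrt{H^3SAK})$ for large $K$ with step-dependent transitions and per-step rewards in $[0,1]$. Bonuses inversely proportional to the visit count were analyzed by Lee and Oh (2025). We take from Wang et al. (2020) the device of replaying old policies to obtain independent data.

## 4 Main Result and Technical Overview

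**Theorem 4.1.** *Let $\varepsilon,\delta\in(0,1)$ and $K\ge1$. Each of the following is achieved in polynomial time.*

*(a) With probability at least $1-\delta$, an $\varepsilon$-optimal policy is returned after*

$$O\left(\frac{SA\,(\kappa+\log(1/\delta))}{\varepsilon^2}+\frac{S^2A}{\varepsilon}\log^{11}\frac{2SAH}{\varepsilon\delta}\right)\quad\text{episodes.}$$

*(b) With probability at least $1-\delta$, the regret over $K$ episodes is*

$$O\Big(\sqrt{SAK(\kappa+\log(1/\delta))}+S^2A\log^{11}(2SAHK/\delta)\Big).$$

*(c) The expected regret is $O\big(\sqrt{SAK\kappa}+S^2A\log^{11}(2SAHK)\big)$.*

**Theorem 4.2.** *There is an absolute constant $c>0$ such that the following holds whenever $\min\{S,H\}\ge1/c$, $A\ge2$, $\varepsilon\le ce^{-\kappa}$ and $\delta\le1/5$. Suppose an algorithm uses at most $K$ episodes and, on every MDP of this size, returns an $\varepsilon$-optimal policy with probability at least $1-\delta$.*

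*(a) Then $K\ge cSA\kappa/\varepsilon^2$, even if the output may be randomized and history-dependent.*

*(b) If also $H\ge\log_2S$ and the output is deterministic, then $K\ge cSA(\kappa+\log(1/\delta))/\varepsilon^2$.*

Apply Theorem 4.2(a) to the uniform mixture of the policies that a learner plays. This gives expected regret $\Omega(\sqrt{SAK\kappa})$ for large $K$, matching Theorem 4.1(c). We have not optimized the exponent $11$.

### 4.1 Technical Overview

**A net for optimal value functions.** One estimate of $P_z$ must be accurate against all of $V_0,\dots,V_{H-1}$. We approximate each $V_\tau$ by an average over a window of nearby times. The error need not be small at every $(z,\tau)$. It only has to be small when summed along a good policy.

**A tree of time scales.** Along an optimal trajectory, the value of having $u$ extra steps is a supermartingale, for negative as well as positive $u$. Convex decreasing functions of these values therefore serve as potentials. The relevant shifts $u$ span about $\log\min\{S,H\}$ dyadic scales. We arrange the scales in a binary tree, of height about $\log\log\min\{S,H\}$. One potential for each height suffices, and each $z$ needs few windows at each height. The union bound over windows supplies the third logarithm.

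**A bonus and a penalty.** The usual analysis loses further logarithms in summing inverse counts and in a union bound over pairs. We work in phases. The bonus is inversely proportional to the current count, and the penalty is inversely proportional to the count at the start of the phase. If a count grows by a factor $1+x$, its bonuses and errors sum to order $\log(1+x)$, while its penalties sum to order $x$. The net contribution is bounded independently of $x$. The estimation errors then enter the leading term only through averages over pairs.

## 5 The Proof

For the upper bound we assume a fixed initial state $s_1$, which costs one extra state and one extra step.

A *stopping rule* is a function $p$ from pairs to $(0,1]$. After a step at $z$, the episode is declared stopped with probability $p(z)$. Let $d^\pi(z,\tau)$ be the probability that $\pi$ plays $z$ with $\tau$ steps remaining afterwards and with no earlier stop. Put $d^\pi(z)=\sum_\tau d^\pi(z,\tau)$ and $d^*=d^{\pi^*}$.

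A *cost* is a nonnegative function $f$ of admissible $(z,\tau)$, and $\langle d,f\rangle=\sum_{z,\tau}d(z,\tau)f(z,\tau)$. Let $\|f\|$ be the largest value of this sum over all policies and all admissible starting points in place of $(s_1,H)$. We have

$$\|p\|\le1,\quad\|\Delta\|\le1,\quad\|\sigma^2\|\le3,\quad V^*-V^\pi\le\langle d^\pi,\Delta+p\rangle. \tag{1}$$

Indeed, $\langle d,p\rangle$ is the probability of a stop, and the expected sum of all future gaps equals the suboptimality from the current point. The third bound follows by telescoping

$$\operatorname{Var}_{P_z}(V_\tau)\le P_zV_\tau^2-V_{\tau+1}(s)^2+2\big(V_{\tau+1}(s)-P_zV_\tau\big).$$

### 5.1 A Net for Optimal Value Functions

**Definition.** The *profile* of an admissible $(s,\tau)$ is the following function of $u\in\mathbb Z$:

$$F_{s,\tau}(u)=\begin{cases}V_{\tau+u}(s)-V_\tau(s),&\tau+u\ge0,\\-1,&\tau+u<0.\end{cases}$$

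For admissible $(z,\tau)$, let $\bar F_{z,\tau}=\sum_{s'}P_z(s')F_{s',\tau}$.

Profiles are nondecreasing, vanish at $0$, and are at least $-1$. For a convex function $\Psi$ of finitely many coordinates $F(u)$, define the cost

$$\mathcal J_\Psi(z,\tau)=\sum_{s'}P_z(s')\Psi(F_{s',\tau})-\Psi(\bar F_{z,\tau})\ \ge0 .$$

**Lemma 5.1.** *Let $\Psi$ be convex and nonincreasing in each coordinate. Suppose $\Psi(F)\le\Psi_{\max}$ and $\Psi(F+x)\ge\Psi(F)-Lx$ for every profile $F$ and constant $x\ge0$. Then for every policy, stopping rule and admissible start $(s,\tau)$,*

$$\langle d,\mathcal J_\Psi\rangle\le\Psi_{\max}-\Psi(F_{s,\tau})+L\langle d,\Delta\rangle .$$

*Proof.* For $z=(s,a)$ we have $\bar F_{z,\tau}\le F_{s,\tau+1}+\Delta(z,\tau)$. When $\tau+u\ge0$, this is the inequality $r(z)+P_zV_{\tau+u}\le V_{\tau+u+1}(s)$. Otherwise the left side is $-1$. Hence

$$\mathcal J_\Psi(z,\tau)\le\sum_{s'}P_z(s')\Psi(F_{s',\tau})-\Psi(F_{s,\tau+1})+L\Delta(z,\tau).$$

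Sum along the episode, up to and including the stopping step, and take expectations. ∎

Write $f_{z,\tau}=V_\tau-P_zV_\tau$, and let $[x]_\rho$ denote $x$ clipped to $[-\rho,\rho]$. The next lemma is the main structural result.

**Lemma 5.2.** *Let $t\ge3$ be an integer and $\rho=2^{-t}$. There are a cost $c_t$ and, for each $z$, a set of $O(te^\kappa/\rho^2)$ functions from states to $[-\rho,\rho]$ with the following properties.*

- *For every admissible $(z,\tau)$, some $g$ in the set satisfies $P_z([f_{z,\tau}]_\rho-g)^2\le c_t(z,\tau)$.*
- *For every policy and stopping rule, $\langle d^\pi,c_t\rangle\lesssim te^\kappa(\rho+\langle d^\pi,\Delta\rangle)$ and $\|c_t\|\lesssim te^\kappa$.*

*Proof.* Set

$$\eta=\rho^2/8,\quad n=\lceil\log_24H\rceil,\quad n_0=\max\{0,\lfloor\log_2(\rho H/S)\rfloor\},\quad D=\lceil\log_2(n-n_0)\rceil .$$

Since $2\le n-n_0\le\log_2(16\min\{H,S/\rho\})$, we have $D\lesssim te^\kappa$. A *node of height* $\ell\in\{1,\dots,D\}$ is an interval $[\alpha,\beta]$ with $\alpha\in n_0+2^\ell\mathbb Z_{\ge0}$, $\alpha<n$ and $\beta=\alpha+2^\ell$.

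*Step 1: one potential for each height.* Define the convex nonincreasing function

$$\chi(x)=\begin{cases}-12\rho x,&x\le-3\rho,\\(3\rho-x)^2,&|x|\le3\rho,\\0,&x\ge3\rho.\end{cases}$$

If $|\bar x|\le2\rho$, then $\chi''=2$ within distance $\rho$ of $\bar x$, so

$$\chi(x)-\chi(\bar x)-\chi'(\bar x)(x-\bar x)\ge\min\{(x-\bar x)^2,\rho^2\}. \tag{2}$$

For a node $v=[\alpha,\beta]$ with midpoint $\mu$, put

$$\Phi_v(F)=\operatorname*{avg}_{|u|\le2^{\mu+1}}\chi(F(u))-20\rho\,F(-2^\beta)-32\,F(2^\alpha).$$

Let $\Psi_\ell$ be the maximum of $0$ and all $\Phi_v$ of height $\ell$. It is convex and nonincreasing, takes values in $[0,32\rho]$ on profiles, and satisfies Lemma 5.1 with $L=36$.

*Step 2: a potential for the smallest shifts.* If $n_0=0$, put $\Psi_0=0$. Otherwise $H\ge16S$, and we put

$$\Psi_0(F)=\operatorname*{avg}_{1\le u\le3\cdot2^{n_0}}(2-F(u))_+^2 .$$

Let $H'=H-S+1$. The states reachable from $s_1$ form a closed set, and each is reachable in at most $S-1$ transitions. On this set we therefore have $V_{H'}\le1$ and $V_{2H'}\le2$. As $H+3\cdot2^{n_0}\le2H'$, every profile has $F(u)\in[0,2]$ for the shifts in $\Psi_0$.

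On the same set, $\max_s(V_{\tau+1}(s)-V_\tau(s))$ is nonincreasing in $\tau$, because the Bellman operator is nonexpansive. Its sum over $\tau<H'$ is at most $S$. Thus $F_{s_1,H}(u)\le uS/H'\le4\rho$ for these shifts. Lemma 5.1 applies to $\Psi_0$ with $\Psi_{\max}=L=4$, and $4-\Psi_0(F_{s_1,H})\le16\rho$.

Now define $c_t=20\sum_{\ell=0}^D\mathcal J_{\Psi_\ell}$. Lemma 5.1 gives the second claim.

*Step 3: windows.* Fix $z$ and write $q(\tau)=P_zV_\tau$ and $f_\tau=f_{z,\tau}$. For $i\in\mathbb Z$ let

$$x_i=\min\big(\{\tau\ge0:q(\tau)\ge i\eta\}\cup\{2^n-1\}\big).$$

Given an admissible $(z,\tau)$, let $i=\lfloor q(\tau)/\eta\rfloor$, so that $x_i\le\tau<x_{i+1}$. Let $x$ be the nearer to $\tau$ of $x_i$ and $x_{i+1}-1$, and let $\omega=|\tau-x|$. Put $M=\rho/\eta$, and let $\mathcal O$ be the integer interval $[x_{i-M},x_{i+M+1})$. Then $\bar F=\bar F_{z,\tau}$ satisfies:

1. $|\bar F(u)|\le\eta$ if $|u|\le\omega$;
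2. $|\bar F(u)|\le2\rho$ if $\tau+u\in\mathcal O$;
3. $\bar F(-u)\le-\rho$ if $u\ge|\mathcal O|$;
4. $\bar F(u)\ge\rho$ if $u\ge|\mathcal O|$, provided $|\mathcal O|\le2^{n-1}$.

The proviso in property 4 excludes the case $x_{i+M+1}=2^n-1$.

We will choose a window $I$ of times and take $g=\operatorname{avg}_{\tau'\in I}[f_{\tau'}]_\rho$. By convexity,

$$P_z([f_\tau]_\rho-g)^2\le4\operatorname*{avg}_{\tau'\in I}P_z\min\{(f_{\tau'}-f_\tau)^2,\rho^2\}. \tag{3}$$

Note that $f_{\tau+u}(s')-f_\tau(s')=F_{s',\tau}(u)-\bar F(u)$ whenever $\tau+u\ge0$.

*Step 4: the case $\omega<2^{n_0}$.* If $n_0=0$, then $\tau=x$ and we take $I=\{x\}$. Otherwise take $I=[x+2^{n_0},x+2^{n_0+1})$. The shifts in $I-\tau$ form one third of those in $\Psi_0$, so the right side of (3) is at most $12\mathcal J_{\Psi_0}(z,\tau)$.

*Step 5: the case $\omega\ge2^{n_0}$.* Let $k^-=\lfloor\log_2\omega\rfloor$ and $k^+=\lceil\log_2|\mathcal O|\rceil$. Since $|\mathcal O|>2\omega$, we have $n_0\le k^-\le k^+-2\le n-2$. Let $v=[\alpha,\beta]$ be the smallest node containing $[k^-,k^+]$, with height $\ell$ and midpoint $\mu$. Minimality gives $k^-<\mu<k^+$, and hence $\omega<2^\mu<|\mathcal O|$. Take

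$$I=\mathcal O\cap[x-2^\mu,x+2^\mu].$$

Then $|I|\ge2^\mu$, and $|\tau'-\tau|\le2^{\mu+1}$ for all $\tau'\in I$.

We claim that $v$ attains the maximum defining $\Psi_\ell(\bar F)$.

- By properties 1 and 3, $\Phi_v(\bar F)\ge20\rho^2-32\eta=16\rho^2$.
- A node of height $\ell$ to the left of $v$ involves only shifts with $|u|\le2^\alpha\le\omega$. Its value is at most $\chi(-\eta)+20\rho\eta\le10\rho^2$.
- A node of height $\ell$ to the right of $v$ exists only if $k^+\le\beta<n$. By property 4, its value is at most $12\rho+20\rho-32\rho=0$.

So $\Psi_\ell(\bar F)=\Phi_v(\bar F)$, while $\Psi_\ell\ge\Phi_v$ everywhere. By (2) and property 2,

$$\mathcal J_{\Psi_\ell}(z,\tau)\ge\mathcal J_{\Phi_v}(z,\tau)\ge\frac15\operatorname*{avg}_{\tau'\in I}P_z\min\{(f_{\tau'}-f_\tau)^2,\rho^2\}.$$

Thus the right side of (3) is at most $c_t(z,\tau)$.

*Step 6: counting.* The index $i$ determines $\mathcal O$ and $k^+$. Given $\ell$, only one node has $\alpha<k^+\le\beta$. A window is therefore determined by $i$, the choice of $x$, and either the height $\ell$ or the fact that Step 4 applies. There are at most $2(1+1/\eta)(D+1)$ windows. ∎

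### 5.2 Evaluating Policies

Let $\iota=C_0\log(2SAHK/\delta)$, where $C_0$ is a large absolute constant to be chosen last. Constants hidden by $\lesssim$ do not depend on $C_0$.

Suppose $\hat r(z)$ and $\hat P_z$ are computed from the first $N$ entries of an i.i.d. table of samples of $z$. Define

$$e(z,\tau)=\hat r(z)-r(z)+(\hat P_z-P_z)V_\tau .$$

We will use two crude bounds. The first, with $\zeta=S\iota/N$, is

$$|(\hat P_z-P_z)U|\le\sqrt{\zeta\operatorname{Var}_{P_z}(U)}+\zeta\operatorname{osc}(U)\quad\text{for all }U, \tag{4}$$

where the oscillation is taken over the support of $P_z$. The second is

$$|e(z,\tau)|\le\lambda\sigma^2(z,\tau)+\frac{\iota}{\lambda N}\quad\text{for all }\lambda\in(0,1]\text{ and admissible }(z,\tau). \tag{5}$$

Bound (4) follows from Bernstein's inequality for each coordinate of $\hat P_z$ and Cauchy–Schwarz. Bound (5) follows from Bernstein's inequality for the reward and for each $V_\tau$. By a union bound, with probability $1-\delta/5$ both hold for all $z$, all $N\le3KH$, and each of $O(\log\iota)$ tables per pair.

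The next lemma replaces the factor $\iota$ in (5) by $\kappa$, using a chaining argument.

**Lemma 5.3.** *There is a cost $c\ge\sigma^2$ such that, for every policy and stopping rule,*

$$\langle d^\pi,c\rangle\lesssim1+S\iota^5\langle d^\pi,\Delta\rangle,\qquad\|c\|\lesssim S\iota^5,$$

*and the following holds. Fix $z$, $w>0$ and $0<\lambda\le1/(S\iota^6)$. There is a function $\xi_z\ge0$ of the table, with $\Pr[\xi_z>x]\le e^{-x}$, such that for all $N\ge w$ satisfying (4) and all admissible $(z,\tau)$,*

$$|e(z,\tau)|\lesssim\lambda c(z,\tau)+\frac1{\lambda w}+\frac{\kappa+\xi_z}{\lambda N}.$$

*Proof.* Let $t_0=\lceil3\kappa\rceil$ and $t_1=t_0+\lceil2\log_2(S\iota)\rceil\lesssim\iota$. Define

$$c=\sigma^2+\sum_{t=t_0}^{t_1}t^3c_t+S\iota\,c_{t_1}.$$

We have $e^\kappa2^{-t}\le2^{-t/2}$ for $t\ge t_0$, and $e^\kappa2^{-t_1}\le(S\iota)^{-2}$, and $e^\kappa\lesssim\min\{S,\iota\}$. The bounds on $c$ now follow from Lemma 5.2. We drop $z$ from the notation and put $v=1/(\lambda^2w)$.

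*Approximating the part removed by clipping.* Fix $t$, and let $\rho$, $\eta$ and $i=\lfloor PV_\tau/\eta\rfloor$ be as in Lemma 5.2. Put

$$g^+_\tau=(V_\tau-(i+1)\eta-\rho)_+,\qquad g^-_\tau=(i\eta-\rho-V_\tau)_+ .$$

Then $P(g_\tau^\pm)^2\le\sigma^2$, and

$$\big|f_\tau-[f_\tau]_\rho-g_\tau^++g_\tau^-\big|\le\eta\,\mathbb I[|f_\tau|>\rho]\le\rho|f_\tau| .$$

Let $j^\pm=\lfloor P(g^\pm_\tau)^2/(\rho v)\rfloor$. For each sign, let $\tilde g^\pm=g^\pm_{\tau'}$, where $\tau'$ is the smallest admissible time with the same $i$ and $j^\pm$. The functions $g^\pm_\tau$ and $\tilde g^\pm$ are nonnegative and pointwise ordered. Hence

$$P(g_\tau^\pm-\tilde g^\pm)^2\le|P(g_\tau^\pm)^2-P(\tilde g^\pm)^2|\le\rho v .$$

Let $f^t_\tau=g+\tilde g^+-\tilde g^-$, with $g$ from Lemma 5.2. Then $|f_\tau^t|\le2$ on the support of $P$, and

$$P(f_\tau-f_\tau^t)^2\lesssim c_t+2^{-t}(\sigma^2+v). \tag{6}$$

The function $f^t_\tau$ is determined by the label $(g,i,j^+,j^-)$. Give the labels of level $t$ probability weights proportional to $(1+j^+)^{-2}(1+j^-)^{-2}$. Since $t\ge\kappa$, the label of $\tau$ has $\log(1/\text{weight})\lesssim t+\sigma^2/v$.

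*Chaining.* The links are $h_{t_0}=f_\tau^{t_0}$ and $h_t=f^t_\tau-f_\tau^{t-1}$ for $t_0<t\le t_1$. Give a link the product of the weights of its labels, times $2^{-t}$. Let $\theta_{t_0}=\lambda$, and $\theta_t=\lambda t^3\le1/8$ for $t>t_0$.

Since $|h_t|\le4$, the process $\exp\big(\pm\theta_tN(\hat P-P)h_t-\theta_t^2NPh_t^2\big)$ is a supermartingale in $N$. Treat the reward as one more link, with parameter $\lambda$ and weight $1/4$. The weights sum to at most $1$, counting both signs. Ville's inequality and a weighted union bound give a variable $\xi$ with the stated tail such that, for all $N$, $\tau$ and $t$,

$$|(\hat P-P)h_t|\lesssim\theta_tPh_t^2+\frac{\xi+t+\sigma^2/v}{\theta_tN},\qquad|\hat r-r|\lesssim\lambda r+\frac{\xi+1}{\lambda N}.$$

For the remainder, (4) and $\lambda S\iota\le1$ give

$$|(\hat P-P)(f_\tau-f_\tau^{t_1})|\lesssim\lambda S\iota\,P(f_\tau-f_\tau^{t_1})^2+\frac1{\lambda N}.$$

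Summing and using (6), we obtain

$$|e|\lesssim\lambda(c+v)+\frac{\kappa+\xi+\sigma^2/v}{\lambda N}.$$

Finally, $\lambda v=1/(\lambda w)$, and $\sigma^2/(v\lambda N)\le\lambda\sigma^2$ because $N\ge w$. ∎

Let $\hat d^\pi$ denote the analogue of $d^\pi$ under $\hat P$. Call an empirical model *$\zeta$-accurate* if $0\le\zeta(z)\le p(z)/8$ for all $z$, and (4) holds with $\zeta(z)$ whenever $p(z)<1$. Estimates at pairs with $p(z)=1$ are never used. Since empirical transitions lie in the true support, $\hat d^\pi$ is supported on admissible points.

**Lemma 5.4.** *In a $\zeta$-accurate model, every policy and cost $f$ satisfy*

$$|\langle\hat d^\pi,f\rangle-\langle d^\pi,f\rangle|\le\tfrac12\langle d^\pi,f\rangle+12\|f\|\langle d^\pi,\zeta\rangle .$$

*Proof.* Let $U_0=0$ and $U_{\tau+1}(s)=f(z,\tau)+(1-p(z))\hat P_zU_\tau$, where $z$ is the pair chosen by $\pi$. Let $\hat\Lambda$ be the largest value of $U$ at an admissible point.

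Start from any admissible point, with true occupancy $d$, and put $X=\langle d,(1-p)|(\hat P-P)U_\tau|\rangle$. By telescoping, the starting value of $U$ differs from $\langle d,f\rangle$ by at most $X$. Telescoping the squares gives

$$\langle d,(1-p)\operatorname{Var}_P(U_\tau)\rangle\le\big\langle d,\,U_{\tau+1}(s)^2-((1-p)PU_\tau)^2\big\rangle\le2\hat\Lambda(\langle d,f\rangle+X).$$

By (4) and Cauchy–Schwarz,

$$X\le\sqrt{2\hat\Lambda\langle d,\zeta\rangle(\langle d,f\rangle+X)}+\hat\Lambda\langle d,\zeta\rangle .$$

Using $\sqrt{2ab}\le3a/2+b/3$, we get $X\le\frac12\langle d,f\rangle+4\hat\Lambda\langle d,\zeta\rangle$. Since $\langle d,\zeta\rangle\le1/8$, maximizing over starting points gives $\hat\Lambda\le\frac32\|f\|+\frac12\hat\Lambda$. Hence $\hat\Lambda\le3\|f\|$, and the claim follows. ∎

For a real function $b$ on pairs, let $\mathrm{Plan}(b)$ be a policy maximizing $\langle\hat d^\pi,(1-p)\hat r-p+b\rangle$. Backward induction computes it in $O(S^2AH)$ operations.

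**Lemma 5.5.** *Suppose the model is $\zeta$-accurate, and $E$ is a cost with $|e|\le E$ wherever $p<1$. Let $b^+,b^-\ge0$ and $\Lambda\ge\max\{1,\|E\|,\|b^+\|,\|b^-\|\}$. Then the true occupancy $d$ of $\mathrm{Plan}(b^+-b^-)$ satisfies*

$$\langle d,\Delta+p+b^-\rangle+\langle d^*,b^+\rangle\lesssim\langle d,E+b^++\Lambda\zeta\rangle+\langle d^*,E+p+b^-+\Lambda\zeta\rangle .$$

*Proof.* Let $Q=r+PV_\tau\in[0,1]$. For any $\pi$, telescoping gives $V^*=\langle\hat d^\pi,V_{\tau+1}(s)-(1-p)\hat PV_\tau\rangle$. So $V^*$ minus the planning objective equals

$$\langle\hat d^\pi,\ \Delta+p(1+Q)-(1-p)e-b^++b^-\rangle .$$

The planned policy minimizes this quantity, and $\pi^*$ has zero gaps. Therefore

$$\langle\hat d,\Delta+p+b^-\rangle+\langle\hat d^*,b^+\rangle\le\langle\hat d,E+b^+\rangle+\langle\hat d^*,E+2p+b^-\rangle .$$

Apply Lemma 5.4 to each of the four terms. ∎

### 5.3 The Algorithm

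We choose large absolute constants in the order $C_1$, $C_2$, $C_0$. Set

$$B=\kappa+\log(1/\delta),\qquad m=\sqrt{BK/Z}+S\iota^{11},\qquad\nu=S\iota^4,$$

$$J=\lceil5\log_8\iota\rceil,\qquad m_j=2^{-j}m,\qquad T_j=\lceil8^{-j}K\rceil,\qquad\lambda_j=4^jB/m .$$

We will prove that the regret is $O(Zm)$, so we may assume $K\ge Zm$. We have $B\le\iota$ and $2^J\le\iota^2$. For $0\le j\le J$ it follows that

$$T_j\le2\cdot8^{-j}K,\qquad m_j\ge S\iota^9,\qquad\lambda_j\le1/(S\iota^6),\qquad T_j\lambda_j\le2Zm_j. \tag{7}$$

> **Algorithm 1**
>
> **Warm-up.** Maintain the empirical model and the sample counts $N_0(z)$, and let $p=\nu/\max\{\nu,N_0\}$. For $\lceil K/\iota^3\rceil$ episodes, play $\mathrm{Plan}\big(\frac{m}{\iota\nu}p\big)$ and update. Then freeze $p$ and the warm-up model, and set $w_0=\nu/(\iota p)$.
>
> **Phases.** For $j=J,J-1,\dots,0$:
>
> 1. Start a new data set, with counts $N\equiv0$. In each episode, simulate the stopping rule $p$ and keep the samples up to and including the stopping step.
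> 2. Replay once each policy planned in Step 3 of an earlier phase. Then set $w=w_0+N$.
> 3. Repeat $T_j$ times. At each $z$, use the new data if $N(z)\ge w_0(z)$, and the warm-up model otherwise. Play
> $$\mathrm{Plan}\Big(\frac{C_2m_j}{w_0+N}-\frac{C_1m_j}{w}\Big).$$

A stop only determines which samples are kept; every policy is played for all $H$ steps. The schedule has between $K$ and $3K$ episodes. We bound its total regret, which also bounds the regret of its first $K$ episodes.

Whether a sample is kept is decided before it is drawn. We may therefore regard the warm-up and each phase as reading their own independent i.i.d. tables.

In phase $j$, let $d_k$ be the true occupancy of the $k$-th planned policy. Let $W_k(z)$ be $w_0(z)$ plus the sum of $d^\pi(z)$ over all policies planned in Step 3 before it, including those of earlier phases. Write

$$W=W_1,\qquad\Gamma_j=\langle d^*,1/W\rangle .$$

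Thus $\Gamma_{j-1}=\langle d^*,1/W_{T_j+1}\rangle$, which also defines $\Gamma_{-1}$. The vector $W$ is determined before the phase begins. Conditionally on the past, apply Lemma 5.3 with parameters $W(z)/4$ and $\lambda_j$, and put $y(z)=\xi_z/(2^jB)$.

**Lemma 5.6.** *With probability at least $1-\delta$, bounds (4) and (5) hold for all tables, and so do the following statements.*

*(i) The stopping probabilities of the warm-up policies, each under the rule $p$ in force when it was planned, sum to $O(\nu Z\iota)$.*

*(ii) At the $k$-th planning step of every phase, $W_k/2\le w_0+N\le2W_k$.*

*(iii) In every phase, $\max_z\xi_z\le\log(40\cdot2^jZ/\delta)$. In particular, $y\lesssim\iota$.*

*(iv) In every phase, $\sum_zy(z)^2\lesssim Z$ and $\langle d^*,y/W\rangle\lesssim\Gamma_j$.*

*Proof.* (i) Let $X(z)$ count the visits to $z$ in a warm-up episode. The stopping probability is at most the conditional mean of $Y=\min\{1,\sum_zX(z)p(z)\}$. Moreover

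$$Y\le4\nu\sum_z\log\frac{1+N_0(z)+X(z)}{1+N_0(z)},$$

which telescopes to $O(\nu Z\iota)$. Apply Ville's inequality to $\exp\sum(\frac12\mathbb E[Y\mid\text{past}]-Y)$, with failure probability $\delta/5$.

For each of the four bounds in (ii)–(iv), we allow failure probability $\delta_j=2^{-j}\delta/40$ in phase $j$.

(ii) Let $X$ count the kept visits to $z$ in one episode. From any such visit onward, at most $1/p(z)$ kept visits occur in expectation. Counting ordered tuples of visits gives $\mathbb EX^a\le a!\,p(z)^{1-a}\,\mathbb EX$ for integers $a\ge1$. For $\theta=p(z)/5$, this implies

$$\mathbb Ee^{\pm\theta X}\le\exp\big(\theta(\pm1+\tfrac14)\mathbb EX\big).$$

Because of the replay, the conditional means of these counts within the phase sum to $W_k-w_0$. Ville's inequality and a union bound over $z$ give $|w_0+N-W_k|\le W_k/4+\iota/p$. Finally, $\iota/p\le w_0/4$.

(iii) This is a union bound over $z$.

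(iv) Let $\alpha_z$ be probability weights fixed before the phase. Jensen's inequality gives $\mathbb E(\sum_z\alpha_z\xi_z^2)^a\le(2a)^{2a}$. Take $a=\lceil\log(1/\delta_j)\rceil\lesssim2^jB$. By Markov's inequality, $\sum_z\alpha_zy(z)^2\lesssim1$ with probability $1-\delta_j$. Use uniform weights for the first claim. For the second, use $\alpha_z\propto d^*(z)/W(z)$ and Cauchy–Schwarz. ∎

The next two lemmas are proved on this event.

**Lemma 5.7.** *The warm-up has regret $O(Zm)$. The frozen stopping rule satisfies $K\langle d^*,p\rangle\lesssim Zm$ and $T_J\Gamma_J\lesssim Z$.*

*Proof.* Let $\Lambda=m/(\iota\nu)$ and $\lambda=\iota^3/m$. By (4) and (5), Lemma 5.5 applies in every warm-up episode with

$$\zeta=p/\iota^3,\qquad E=\lambda\sigma^2+\Lambda p/\iota,\qquad b^+=\Lambda p,\qquad b^-=0 .$$

The coefficient of $\langle d^*,p\rangle$ on the right is $O(\Lambda/\iota)$, so this term can be absorbed on the left. We obtain

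$$\langle d,\Delta+p\rangle+\Lambda\langle d^*,p\rangle\lesssim\lambda+\Lambda\langle d,p\rangle .$$

By Lemma 5.6(i), the right sides sum to $O(K/m+\Lambda\nu Z\iota)=O(Zm)$. With (1), this bounds the regret.

The stopping probability of $\pi^*$ can only decrease during the warm-up. Its final value therefore satisfies

$$\langle d^*,p\rangle\lesssim\frac{Zm\iota^3}{\Lambda K}=\frac{Z\nu\iota^4}{K}\le\frac{Zm}K .$$

Hence $\Gamma_J=(\iota/\nu)\langle d^*,p\rangle\lesssim Z\iota^5/K$, while $T_J\le2K/\iota^5$. ∎

**Lemma 5.8.** *Let $R_j$ be the regret of Step 3 in phase $j$. Then $T_j\Gamma_j=O(Z)$ and $R_j=O(Zm_j)$ for all $j$.*

*Proof.* In this proof, $\lesssim$ hides no dependence on $C_1$ or $C_2$. Consider the $k$-th planning step and a pair with $p<1$. By Lemma 5.6(ii), there are two cases:

- if the new data are used, then $N\ge W_k/4$;
- otherwise, the warm-up estimate uses $N_0=\iota w_0\ge\iota W_k/4$ samples.

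Also $1/W_k\le1/w_0=p/(S\iota^3)$. So the model is $\zeta$-accurate with $\zeta=4S\iota/W_k$. Lemma 5.3 in the first case, and (5) in the second, allow us to take

$$E=O\Big(\lambda_jc+\frac{m_j}W+\frac{m_jy}{W_k}\Big).$$

By (7) and Lemma 5.6(iii), the choice $\Lambda=m_j/(S\iota)$ is valid in Lemma 5.5 once $C_0$ is large. It gives $\Lambda\zeta=4m_j/W_k$. Moreover, $\lambda_j\langle d^*,c\rangle\lesssim\lambda_j$ and $\lambda_j\langle d_k,c\rangle\lesssim\lambda_j+\langle d_k,\Delta\rangle/\iota$. After absorbing the last term on the left, Lemma 5.5 yields

$$\begin{aligned}&\frac{\langle d_k,\Delta+p\rangle}{m_j}+\Big\langle d_k,\frac{C_1}W\Big\rangle+\Big\langle d^*,\frac{C_2}{W_k}\Big\rangle\\&\qquad\lesssim\frac{\lambda_j+\langle d^*,p\rangle}{m_j}+\Big\langle d_k,\frac1W+\frac{C_2+y}{W_k}\Big\rangle+\Big\langle d^*,\frac{C_1+y}W\Big\rangle .\end{aligned}\tag{8}$$

Sum over $k\le T_j$. By (7) and Lemma 5.7, the first term on the right contributes $O(Z)$. Put $x_z=\sum_kd_k(z)/W(z)$. Since $d_k(z)\le1/p(z)\le W_k(z)$,

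$$\sum_k\frac{d_k(z)}{W_k(z)}\le2\log(1+x_z)\le2\sqrt{x_z}.$$

Also $2(C_2+y(z))\sqrt{x_z}\le x_z+(C_2+y(z))^2$. For large $C_1$, the term $C_1\sum_zx_z$ on the left absorbs every multiple of $\sum_zx_z$ on the right. What remains is

$$\frac{R_j}{m_j}+C_2T_j\Gamma_{j-1}\lesssim\sum_z(C_2+y(z))^2+T_j\Big\langle d^*,\frac{C_1+y}W\Big\rangle. \tag{9}$$

By Lemma 5.6(iv), the left side of (9) is at most $C(C_2^2Z+C_1T_j\Gamma_j)$ for an absolute constant $C$. Choose $C_2=16CC_1$. Since $T_{j-1}\le8T_j$,

$$T_{j-1}\Gamma_{j-1}\le\tfrac12T_j\Gamma_j+O(Z).$$

Induction from Lemma 5.7 gives $T_j\Gamma_j=O(Z)$. Then (9) gives $R_j=O(Zm_j)$. ∎

**Proof of Theorem 4.1.** *Part (b).* A policy planned in phase $j$ is replayed $j$ times. The total regret is therefore

$$O(Zm)+\sum_j(j+1)R_j=O(Zm).$$

*Part (c).* Run the algorithm with $\delta=1/(2K)$, but with $B=\kappa$. The value of $B$ played no role in (4), (5) or Lemma 5.6(i)–(iii). These imply Lemma 5.7 and (9). Since $\mathbb E\xi_z^2\le2$, both bounds of Lemma 5.6(iv) hold in conditional expectation given the earlier phases.

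Multiply (9) by the indicator that (4), (5) and (i)–(iii) have held through phase $j$. On the right, bound this indicator by its counterpart at the start of the phase. Taking expectations gives the same recursion, and hence expected regret $O(Zm)$ on the good event. The complement contributes at most $3K\delta$.

*Part (a).* Run the algorithm with confidence parameter $\delta/2$. Choose $K$ so that $Zm/K$ is at most a small constant times $\varepsilon$. A value of $K$ within the stated bound suffices.

Suppose first that $\delta\ge1/Z$. By the regret bound, at least half of the policies played are $\varepsilon/2$-optimal. Draw $\lceil\log_2(4/\delta)\rceil$ of them at random. Evaluate each on $O(\log(2/\delta)/\varepsilon^2)$ new episodes, and return the best. By Hoeffding's inequality, this step fails with probability at most $\delta/2$. It costs $O(\log^2(2/\delta)/\varepsilon^2)=O(ZB/\varepsilon^2)$ episodes.

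Suppose now that $\delta<1/Z$. Then Lemma 5.6(iii) gives $y\lesssim1$. At the first planning step of phase $0$, return $\mathrm{Plan}(-C_1m/w)$. Inequality (8) holds for this policy with $C_2$ replaced by $0$ and $W_k=W$. For large $C_1$, it bounds the suboptimality by

$$O(\lambda_0+\langle d^*,p\rangle+m\Gamma_0)=O(Zm/K)\le\varepsilon. \qquad∎$$

### 5.4 The Lower Bound

The architecture is that of Chen (2026). A context is stored in the remaining time, arms produce sign vectors, the learner reports the context, and a score accumulates the signs. The reduction to guessing good arms is also Chen's. We use a different clock, with random waiting times, to cover all $S$ and $H$. Notation in this subsection is local.

Let $D$ be the largest power of two for which $L=D^2$ and $T=(L+1)^{D^L}$ satisfy $T^6\le\min\{S,H\}$. We may assume that $D$ is large. We have $\log D\asymp\kappa$ and $D\lesssim e^\kappa$. Let $N$ be the power of two in $[T^4,2T^4)$, and set

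$$n=NA,\quad Q=T^2,\quad\varrho=\frac H{Q(LT+1/2)}\ge1,\quad u=\frac1{32D},\quad\gamma=\frac{2560\,\varepsilon}D .$$

For small $c$, we have $\gamma L\le1/100$.

**The instances.** To *wait $x$ units* means to traverse a chain of $Qx$ states, each of which is left with probability $1/\varrho$ per step. For a word $w\in\{0,\dots,D-1\}^L$, let

$$x_t(w)=\sum_{i\ge t}w_iD^{i-1},\qquad\theta_t(w)=(L+1)^{x_t(w)}.$$

An episode starts with a uniform word $w$ and an independent uniform score $k\in\{-D,\dots,D\}$. Layer $t=1,\dots,L$ runs as follows.

1. Wait $T-\theta_t(w)$ units. Enter the *group* $(t,(w_i)_{i\ne t},k-3w_t)$. The state no longer records the *context* $j=w_t$.
2. Descend a complete binary tree to one of $N$ leaves and take an action. This selects one of the group's $n$ *arms*.
3. The arm draws $y\in\{\pm1\}^D$, which the next state records. A *blank* arm draws uniformly. An arm with *label* $i$ gives $y$ probability $2^{-D}(1+\gamma y_i)$.
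4. Descend another complete binary tree to choose a *report* $r\in\{0,\dots,D-1\}$. The new word $w'$ has its $t$-th digit replaced by $r$. The new score is $k'=(k-3j)+3r+y_r$. Wait $\theta_t(w')$ units.
5. If $t=L$ or $|k'|\ge4D$, wait $(L-t)T$ units, receive reward $\frac12+uk'\in[\frac14,\frac34]$, and enter an absorbing state. Otherwise continue with $(w',k')$.

All other rewards are zero. Letting the last coordinate of a group range over $[-7D,4D)$ gives $G=11LD^L$ groups. The construction has at most $4GN\le S$ states. We use $\lfloor S/(4GN)\rfloor$ disjoint copies, start in a uniformly chosen copy, and pad with unreachable states. There are then at least $SA/8$ arms in total.

Independently, each arm receives each of the $D$ labels with probability $1/n$, and is blank otherwise. An arm is *good* for context $j$ if its label is $j$.

Call a decision *regular* if all earlier reports equaled their contexts, and the time spent in waiting states so far is within $\varrho Q/8$ of $\varrho$ times their number.

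**Lemma 5.9.** *At a regular decision, a report $r\ne j$ incurs a gap of at least $u/2$. If the group has a good arm, choosing an arm that is not good incurs a gap of at least $\gamma u/2$.*

*Proof.* The total wait is $LT+\sum_t(\theta_t(w')-\theta_t(w))$ units, summed over the completed layers. If no report exceeds its context, this is at most $LT$.

Now let $x$ be the value of $x_1$ for the initial word. On entering layer $t$, the digits from position $t$ onward are unchanged, so $\theta_t(w)\le(L+1)^x$. A report $r>j$ gives $\theta_t(w')\ge(L+1)^{x+1}$. A single such report therefore makes the total wait at least $LT+1$ units.

An episode passes at most $2LTQ$ waiting states, with i.i.d. holding times of mean $\varrho$ and variance at most $\varrho^2$. By Kolmogorov's inequality, the partial sums of the future holding times stay within $\varrho Q/8$ of their means, except with probability $128L/T\le u/100$. There are at most $Q/8$ other steps before absorption. So from a regular decision, outside this exceptional event, the reward arrives in time exactly when no report exceeds its context.

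Consider the quantity $\frac12+uk$, set to zero forever after a report exceeds its context. Until then, each layer changes it by at most $uy_j$, with equality for a truthful report. The conditional mean of $uy_j$ lies in $[0,u\gamma]$. Hence the optimal value after report $r$ is within $u/50$ of

$$\tfrac12+u\big(k-3(j-r)+y_r\big)\quad\text{if }r\le j,\qquad\text{and of }0\quad\text{if }r>j .$$

This proves the first claim. It also shows that the optimal value $V(y)$ before the report is within $u/50$ of $\frac12+u(k+y_j)$. An arm with label $i$ exceeds a blank arm in value by $\gamma\,\mathbb E_{\rm unif}[y_iV(y)]$. This is within $\gamma u/50$ of $\gamma u\,\mathbb I[i=j]$, which proves the second claim. ∎

**Lemma 5.10.** *Suppose that, after $K<cSA\kappa/\varepsilon^2$ episodes, the learner guesses one arm for every group and context. Averaged over groups and contexts, the guess is good with probability at most $1/100$.*

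*Proof.* Let $M=\lfloor\log D/(2\gamma^2)\rfloor$. Fix an arm $a$, and let $N_a$ be its number of pulls. Let $\mathbb P$ be the joint law of the labels and the interaction. Let $\mathbb P_j$ and $\mathbb P_\circ$ be this law conditioned on $a$ having label $j$ and on $a$ being blank. Then $\mathbb P_\circ\le2\mathbb P$.

Under $\mathbb P_\circ$, the $D$ likelihood ratios of the first $M$ outcomes of $a$ are independent. Each has mean $1$ and second moment $(1+\gamma^2)^M\le\sqrt D$. The events below depend on the outcomes of $a$ only through the first $M$. So Cauchy–Schwarz gives

$$\frac1D\sum_j\mathbb P_j[N_a>M]\le2\,\mathbb P[N_a>M]+D^{-1/4},$$

$$\mathbb P_j[N_a\le M,\ a\text{ is guessed for }j]\le D^{1/4}\sqrt{2\,\mathbb P[a\text{ is guessed for }j]}.$$

The guess for context $j$ in a given group is good with probability $\frac1n\sum_a\mathbb P_j[a\text{ is guessed for }j]$. There are at most $KL$ pulls in all. The average success probability is therefore at most

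$$\frac{16KL}{SAM}+D^{-1/4}+D^{1/4}\sqrt{2/n}.$$

Since $M/L\asymp\kappa/\varepsilon^2$, this is at most $1/100$ for small $c$. ∎

**Proof of Theorem 4.2.** *Part (a).* Suppose $K<cSA\kappa/\varepsilon^2$, and consider a new episode of the output policy. Let $Y=L$ if it makes a false report at a regular decision. Otherwise let $Y$ count the regular decisions at which a good arm exists but none is chosen. By Lemma 5.9, the suboptimality is at least $\frac{\gamma u}2\mathbb EY$.

Let $\bar Y\in[0,L]$ be the mean of $Y$, given the labels and the output, when all signs in the new episode are drawn uniformly. Since $(1-\gamma)^L\ge1/2$, the suboptimality is at least $\gamma u\bar Y/4$.

Uniform signs can be drawn in advance. They define a truthful reference path that is independent of the labels. By Kolmogorov's inequality, with probability at least $3/4$ this path passes all $L$ layers and the waiting times stay within the regular range. Each group on the path has a good arm with probability at least $1/2$. Hence

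$$\mathbb E\bar Y\ge\tfrac38L-\mathbb E[\text{number of good pulls with no earlier false report}].$$

For each group and context, draw a guess from the law of the arm that the output policy pulls there, under uniform signs and conditionally on arriving with no false report. This guess depends only on the output policy.

Within a copy, the reference path visits a given group and context with probability at most $D^{-L}/(2D+1)$. There are $11LD^{L+1}$ such combinations. By Lemma 5.10, the last expectation is at most $6L/100$. Thus $\mathbb E\bar Y\ge0.3L$, and $\bar Y\ge L/10$ with probability at least $2/9$. In that case the suboptimality is at least $\gamma uL/40=2\varepsilon$. For some choice of labels, the algorithm therefore fails with probability greater than $1/5$.

*Part (b).* Mannor and Tsitsiklis (2004, Theorem 1) show the following for $\varepsilon$ and $\delta$ below absolute constants. Any algorithm that finds an $\varepsilon$-optimal arm among $n'\ge2$ Bernoulli arms with probability $1-\delta$ needs $\Omega(n'\log(1/\delta)/\varepsilon^2)$ pulls in expectation on some instance. When $H\ge\log_2S$, a binary tree with Bernoulli rewards at its leaves simulates $\Omega(SA)$ arms, with one pull per episode. Combining this with part (a) proves the claim. ∎

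## 6 Discussion and Further Open Problems

At high accuracy and constant confidence, a long horizon multiplies the number of episodes by $\Theta(\log\log\log\min\{S,H\})$. In particular, the separation found by Chen (2026) is the largest possible for large $K$.

**Moderate accuracy.** The leading term of Theorem 4.1(a) dominates when $\varepsilon\le1/(S\operatorname{polylog}(SAH/\delta))$. We do not prove that $SA(\kappa+\log(1/\delta))/\varepsilon^2$ is the correct order for larger $\varepsilon$.

**The horizon in the lower-order term.** Logarithms of $H$ enter through the crude bounds (4) and (5) and through the warm-up. When $\log H$ exceeds a polynomial in $S$, $A$ and $1/\varepsilon$, the bound of Zhou et al. (2026) is smaller than ours. Lemma 5.2 is uniform in $H$, so it may be possible to combine it with their exploration procedure.

**Signed rewards.**  Lemma 5.2 relies on $V_\tau\le V_{\tau+1}$, which can fail when rewards may be negative. Our argument does not determine the cost of the horizon in that setting.

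## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- H. Chen, Y. He and C. Zhang. On interpolating experts and multi-armed bandits. arXiv:2307.07264, 2023.
- Y. Chen. Horizon-free tabular reinforcement learning is harder than contextual bandits. arXiv:2612.21737, 2026.
- E. Even-Dar, S. Mannor and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. COLT, 2002.
- N. Jiang and A. Agarwal. Open problem: The dependence of sample complexity lower bounds on planning horizon. COLT, 2018.
- H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.
- S. Li and L. F. Yang. Horizon-free learning for Markov decision processes and games: Stochastically bounded rewards and improved bounds. ICML, 2023.
- Y. Li, R. Wang and L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. FOCS, 2021.
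- Z. Li, W. Fan and L. J. Hong. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951, 2023.
- S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. JMLR 5, 2004.
- R. Wang, S. S. Du, L. F. Yang and S. M. Kakade. Is long horizon reinforcement learning more difficult than short horizon reinforcement learning? arXiv:2005.00527, 2020.
- G. Zamir, V. Boone, M. Zurek and Y. Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.
- Z. Zhang, X. Ji and S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.
- Z. Zhang, X. Ji and S. S. Du. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. COLT, 2022.
- R. Zhou, Z. Zhang, M. Fazel and S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.
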